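\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Limits of Step Fees in the Inverse Mean-Field Optimal Stopping Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the inverse mean-field \emph{best time to sell} problem of Huang and Xie, a manager chooses one transaction fee in order to fit the law of the selling times to a target. We ask how much is gained by announcing a nonnegative \emph{step fee} with any number of revisions. For exact equilibria of the limiting problem we prove two lower bounds. First, a target with a continuous positive density can be approached in total variation, or in Kullback--Leibler divergence, only if a constant fee already produces it. In contrast, every target can be approached weakly. Second, for the uniform target on a window of length $h\to0$ starting at a fixed positive date, the least divergence is $\log(1/h)+O(1)$ among constant fees and $(\frac12+o(1))\log(1/h)$ among step fees. One revision attains the latter rate. The first bound follows from a stability theorem: total variation convergence to a continuous positive density forces the \emph{derivatives} of the normalized fees to converge locally in measure.
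\end{abstract}

\section{Introduction}

Mean-field games \cite{HMC,LL} describe a large population through a representative agent and a consistency condition. When the agents decide when to stop \cite{Nutz,BDT}, the outcome is a distribution of exit times, which a regulator may wish to steer; see \cite{Sub} for a recent application. Huang and Xie \cite{HX} posed this inverse problem for a selling game with relative performance. Their manager chooses a constant fee, and so selects one member of a one-parameter family of first-passage laws. They use this parameter to match a mean or a variance, to minimize the $L^2$-deviation from a date, or to minimize the Kullback--Leibler (KL) divergence from a target density. They close by proposing time-dependent transfers.

Fees are usually revised at discrete dates, so the natural next class consists of step functions. There is good reason to expect this class to suffice. Every law on $(0,\infty]$ is the first-passage law of a barrier \cite{An,CCCS,EJ}. Kruse and Strack implement cut-off rules by time-dependent transfers, in discrete time \cite{KS15} and, for regular cut-offs on a finite horizon, in continuous time \cite{KS19}. Finally, a continuous transfer is a locally uniform limit of step functions. We show that this expectation is wrong for the KL and $L^1$ criteria used in \cite{HX}.

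We obtain three results, all for exact equilibria of the limiting problem with nonnegative deterministic fees. (i) First, let the target have a continuous positive density. Unless it belongs to the constant-fee family of \cite{HX}, it lies at a positive total variation distance from the set of \emph{all} laws induced by step fees (Theorem \ref{rigid}). No bound is placed on the number, size or spacing of the revisions. (ii) Second, for targets of width $h$ around a fixed positive date, with density at most $1/h$, this distance tends to one as $h\to0$, and the divergence is at least $\frac12\log(1/h)-O(\log\log(1/h))$. For a uniform target, revisions asymptotically halve the divergence of the best constant fee and can do no better (Theorem \ref{half}). (iii) Third, if the laws induced by piecewise smooth fees converge in total variation to a continuous positive density, then the normalized fees and their derivatives converge locally in measure (Theorem \ref{stab}). This explains (i), since a step function has derivative zero almost everywhere.

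The closest earlier work is \cite{KS19}, which proves existence, uniqueness and a representation of the implementing transfer. Our formula \eqref{fee} is a time-reversed form of that representation. From Ekstr\"om and Janson \cite{EJ} we take the existence of the barrier and a representation that gives stability of distribution functions. Optimal stopping with a prescribed law is studied in \cite{BEES}. The bunching of sales around an announced tax change is well documented \cite{Tam}. It does not by itself give a lower bound, because small revisions have small effects and revisions may cluster on many scales. To our knowledge, no lower bound that is uniform in the number of revisions was known.

The main step compares the first-passage laws of a barrier in the two directions of time, that is, caloric measure and its adjoint. Caloric measure can be singular even for a $\mathrm{Lip}(1/2)$ barrier \cite{KW}. For such barriers, the $A_\infty$ properties of the two measures are equivalent by the work of Lewis and Murray \cite{LM} and of Bortz, Hofmann, Martell and Nystr\"om \cite{BHMN1}; see also \cite{Eng,BHMN2}. Those results assume a regular boundary and estimates at every scale. Our barriers may jump or be infinite, their laws may have atoms, and we know only that one total variation distance is small. We borrow from that literature the use of sawtooth regions, square functions and a regularized distance built from a caloric function. We combine them with a flatness argument from the theory of the obstacle problem \cite{Caf} and with an explicit change of measure.

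Section II formulates the problem. Section III describes the cut-off rule of a fee. Section IV proves the stability theorem. Section V proves the lower bounds, and Section VI concludes.

\section{Formulation}

\subsection{The best time to sell under a fee schedule}

The representative agent holds an asset with price
\[
dx(t)=\alpha x(t)\,dt+\sigma x(t)\,dW_t,\qquad x(0)=x>0,
\]
where $\sigma>0$. The discount rate satisfies $\beta>\max(\alpha,0)$, and we put $\kappa=\beta-\alpha$. Stopping times refer to the augmented filtration of $W$ and may be infinite, in which case the payoff is zero.

\begin{definition}
A \emph{fee schedule} is a function $K:[0,\infty)\to[0,\infty)$ with $e^{-\beta t}K(t)\to0$ that is $C^1$ outside a set of positive \emph{revision dates}, finitely many in each bounded interval. At a revision date, $K$ has finite one-sided limits and exceeds neither of them. It is a \emph{step fee} if it is constant between revision dates.
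\end{definition}

The convention at revision dates ensures that optimal stopping times exist. As in \cite{HX}, relative performance enters the limiting problem through a multiplier. Fix $\theta\in[0,1]$, $l_1\ge0$ and $l_2>0$.

\begin{definition}
A stopping time $\tau$ is an \emph{equilibrium} for $K$ if it maximizes $\E\{e^{-\beta\tau'}(\bar\theta x(\tau')-K(\tau'))\}$ over all stopping times $\tau'$, where
\begin{equation}\label{cons}
\bar\theta=\theta+\frac{1-\theta}{l_1+l_2\,\E[e^{-\beta\tau}x(\tau)]}\in(0,\infty).
\end{equation}
We then say that $K$ \emph{induces} the law of $\tau$. We call $K/\bar\theta$ the \emph{effective fee} and $\pi(t)=e^{-\beta t}K(t)/\bar\theta$ the \emph{normalized fee}, with $\pi(\infty)=0$.
\end{definition}

\begin{remark}\label{scale}
An equilibrium is optimal for a single agent who pays the effective fee. Conversely, suppose that $\tau$ is optimal for a single agent who pays $k(\cdot)$, and that $\PP(\tau<\infty)>0$. Then $\tau$ is an equilibrium for $\bar\theta k(\cdot)$, with $\bar\theta$ given by \eqref{cons}. Hence we may design effective fees, and our lower bounds hold for all $(\theta,l_1,l_2)$ and all equilibria.
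\end{remark}

Under a constant effective fee $k>0$, the agent sells as soon as the price is at least $x^*(k)=kk_2/(k_2-1)$. Here $k_2>1$ solves $\frac12\sigma^2k_2(k_2-1)+\alpha k_2=\beta$; see \cite{HX}. If $x<x^*(k)$, the selling time has density
\begin{equation}\label{qy}
q_y(t)=\frac{y}{\sqrt{2\pi t^3}}\exp\Big(-\frac{(y+a't)^2}{2t}\Big),\qquad
a'=\frac\sigma2-\frac\alpha\sigma,\quad y=\frac1\sigma\log\frac{x^*(k)}x .
\end{equation}
Every $y>0$ occurs. For $a'<0$ these are the inverse Gaussian laws of \cite{HX}.

\subsection{The inverse problem}

Let $\mathcal L$ be the set of laws on $[0,\infty]$ induced by step fees. Write $\TV(\nu,\nu')=\sup_U|\nu(U)-\nu'(U)|$ and $\mathcal D(\nu\|\nu')=\int\log(d\nu/d\nu')\,d\nu$, the latter being $+\infty$ unless $\nu\ll\nu'$.

\textbf{Problem (S)} Given a target law $\nu$, minimize $\TV(\nu,\nu')$ or $\mathcal D(\nu\|\nu')$ over $\nu'\in\mathcal L$.

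We call a law on $(0,\infty]$ a \emph{regular target} if it has a continuous, strictly positive density $p$ on $(0,\infty)$. It may have mass at infinity.

\section{Cut-off rules and their distribution functions}

\subsection{The barrier of a fee}

Put $B=-W$, $g(t,z)=x\exp(-(\kappa+\sigma^2/2)t-\sigma z)$ and $c=\kappa g$. Then $e^{-\beta t}x(t)=g(t,B_t)$ and $\E_{t,z}\,g(\tau,B_\tau)=g(t,z)-\E_{t,z}\int_t^\tau c(s,B_s)ds$. The agent's problem is therefore equivalent to
\[
v(t,z)=\inf_{\tau\ge t}\E_{t,z}\Big[\int_t^\tau c(s,B_s)\,ds+\pi(\tau)\Big].
\]
We have $0\le v\le\min(g,\pi)$. For fixed $t$, $v$ is a nondecreasing concave function of $g(t,z)$, being an infimum of nondecreasing affine ones.

A \emph{barrier} is an upper semicontinuous function $b$ of time with values in $[-\infty,\infty]$. We associate with it the open set $\Omega=\{(t,z):z>b(t)\}$, the time $\tau_b=\inf\{t>0:B_t\le b(t)\}$, and the \emph{backward survival probability}
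\[
S(s,z;t)=\PP\big(z+B_{s-u}>b(u)\text{ for all }u\in[t,s]\big),\qquad t\le s .
\]
We set $S(s,z;t)=0$ for $t>s$.

\begin{lemma}\label{cutoff}
For every fee schedule there is a barrier $b$ with $\{v=\pi\}=\{z\le b(t)\}$, and the first entrance time into this set is optimal. An optimal time from $(0,0)$ is either a.s.\ zero, or a.s.\ positive and equal to $\tau_b$. If $t>0$ and $b(t)>-\infty$, then
\begin{equation}\label{fee}
\pi(t)=\sigma\int_0^\infty\!\!\int_\R c(s,z)S(s,z;t)\,dz\,ds .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Between revision dates the problem has continuous data. At the right endpoint $T$ its terminal cost satisfies $v(T,\cdot)\le\pi(T)\le\pi(T-)$. We apply the standard theory \cite[Ch.~I]{PS} on successive intervals. It shows that $v$ is continuous between revision dates, that $v(T-,\cdot)=v(T,\cdot)=\min\{\pi(T),v(T+,\cdot)\}$ with locally uniform limits, and that the first entrance time into $\{v=\pi\}$ is the smallest optimal time. This set is closed because $\pi(T)\le\pi(T\pm)$. Since $v$ is nonincreasing in $z$, it has the stated form.

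If $\tau$ is optimal from $(t,z)$, then $v(t,z+a)\le e^{-\sigma a}\E_{t,z}\int_t^\tau c\,ds+\E_{t,z}\pi(\tau)$, with equality at $a=0$. Thus, for almost every $z$, every optimal time satisfies
\begin{equation}\label{vz}
-v_z(t,z)=\sigma\,\E_{t,z}\int_t^\tau c(s,B_s)\,ds .
\end{equation}
As $c>0$, the optimal time is unique for such $z$. Now let $\tau$ be optimal from $(0,0)$. The event $\{\tau=0\}$ has probability zero or one. For rational $t>0$, $B_t$ has a density, so on $\{\tau>t\}$ the time $\tau$ is a.s.\ the first entrance time after $t$. Letting $t\downarrow0$ gives $\tau=\tau_b$ when $\tau>0$.

Finally, integrate \eqref{vz} over $z$, using $v(t,z)=\pi(t)$ for $z\le b(t)$ and $v(t,+\infty)=0$. Brownian motion is reversible with respect to Lebesgue measure, and \eqref{fee} follows.
\end{IEEEproof}

\subsection{The distribution function of a barrier}

Let $\tau_b>0$ a.s. Define
\[
F(t)=\PP(\tau_b\le t),\qquad M(t,z)=1-\PP(\tau_b>t,\ B_t>z),\qquad \HH=\partial_t-\tfrac12\partial_{zz}.
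\]
A function $U$ is called caloric if $\HH U=0$, and subcaloric if $\HH U\le0$. The triple $(\Omega,M,F)$ has two properties.
\begin{itemize}
\item[(P1)] $M$ is upper semicontinuous and nondecreasing in $z$. Also $M\ge F$, with equality outside $\Omega$.
\item[(P2)] $\HH M\ge0$ as a distribution, and $M$ is smooth and caloric in $\Omega$.
\end{itemize}
Property (P1) follows from the definition and Fatou's lemma. For (P2), write
\begin{equation}\label{rep}
M(t,z)=\PP(B_t\le z)+\E\big[1_{\{\tau_b\le t\}}\PP(B_t>z\mid\mathcal F_{\tau_b})\big].
\end{equation}
Applying $\HH$ to the integrand gives Lebesgue measure on $\{\tau_b\}\times(-\infty,B_{\tau_b}]$, which lies outside $\Omega$.

Both properties survive translations, parabolic dilations, and a common increasing affine map of $M$ and $F$. We call the resulting objects \emph{barrier triples}. They obey the following comparison principle: if $\HH\Phi\ge0$ and $\Phi\ge F$ in a rectangle, and $M\le\Phi$ on its parabolic boundary, then $M\le\Phi$ throughout. Indeed, a positive maximum of $M-\Phi$ would be attained in $\Omega$, where $M$ is caloric.

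We use two results of Ekstr\"om and Janson \cite[Theorems 2.3 and 2.6]{EJ}. Every law on $(0,\infty]$ is the law of $\tau_b$ for some barrier $b$. Moreover,
\[
1-M(t,z)=\inf_{\tau\le t}\E\big[(1-F(t-\tau))1_{\{\tau<t\}}+1_{\{\tau=t,\ z+B_t\le0\}}\big].
\]
For any two barriers with positive passage times, this gives
\begin{equation}\label{contr}
\sup|M-M'|\le\sup|F-F'| .
\end{equation}

\section{Asymptotic analysis in total variation}

The model triple has $b=0$, $F(t)=t/2$ and $M=M^0(t,z):=t/2+z_+^2/2$. We write $Q_\rho=\{|t|\le\rho^2,\ |z|\le\rho\}$. The letter $C$ denotes constants that may change from line to line.

\subsection{Nearly flat barriers}

\begin{lemma}\label{flat}
There are absolute constants $\delta_0,\eta_0,C>0$ with the following property. Suppose that $0<\delta\le\delta_0$, and that a barrier triple satisfies $|M-M^0|\le\delta$ on $Q_1$ and $|F(t)-t/2|\le\eta_0\delta|t|$ for $|t|\le1$. Then $a=b(0)$ satisfies $|a|\le C\delta$, and
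\begin{equation}\label{exp}
|M(t,z)-M^0(t,z-a)|\le C\delta\big(|t|+(z-a)^2\big)\quad\text{on }Q_1 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $e=(M-M^0)/\delta$ and $d=2\sqrt\delta$, and take $\eta_0<1$. For $t_1\in[-3/4,1]$, compare $M$ on $[t_1-d^2,t_1]\times[-2d,0]$ with the caloric function
\[
\Phi=t/2+\eta_0\delta+\tfrac14\big((z+d)^2+t_1-t\big).
\]
This gives $e(t_1,-d)\le\eta_0$. By (P1), $|e|\le\eta_0$ for $z\le-d$ and $t\ge-3/4$.

Let $\Psi$ be the bounded caloric function on $[-3/4,1]\times[-d,1]$ that equals $0$ on the left side and $1$ on the rest of the parabolic boundary. Comparison with $M^0+\delta(\eta_0+\Psi)$ gives $e\le\eta_0+C(z+d)_+$ for $t\ge-1/2$. In the other direction, $e\ge-\eta_0-z_+^2/(2\delta)$ and $e\ge-1$, while $\HH e\ge0$ for $z>0$. The minimum principle gives $e\ge-\eta_0-Cz_+$ for $t\ge-1/2$. Hence $|e|\le\eta_0+Cd$ for $z\le d$ and $t\ge-1/2$.

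For $z\ge d$ we have $M-F\ge(1-\eta_0)\delta>0$, so $e$ is caloric there. On $[-1/2,1]\times[d,1]$ it therefore differs by at most $\eta_0+Cd$ from a bounded caloric function that vanishes on $z=d$. Reflect that function oddly and expand it at $(0,d)$. We obtain a number $\gamma$ with $|\gamma|\le C$ such that, for $\rho\le1/8$,
\[
|e-\gamma z_+|\le C(\rho^3+\eta_0+d)\quad\text{on }Q_{2\rho}.
\]
With $a_1=-\gamma\delta$ we have $M^0(t,z-a_1)=M^0(t,z)+\gamma\delta z_++O(\delta^2)$. Choose $\rho$ small, and then $\eta_0$ and $\delta_0$. It follows that
\[
|M(t,a_1+z)-M^0(t,z)|\le\delta\rho^2\quad\text{on }Q_\rho .
\]
Thus $\rho^{-2}M(\rho^2t,a_1+\rho z)$ and $\rho^{-2}F(\rho^2t)$ satisfy the hypotheses again. Iteration yields centres $a_j$ with $|a_{j+1}-a_j|\le C\delta\rho^j$, and their limit $a$ satisfies \eqref{exp}.

For small $\delta_0$, \eqref{exp} gives $M(0,z)>F(0)$ for $a<z\le1$, so $b(0)\le a$. It also shows that $M(0,\cdot)$ is not $C^2$ near $a$. Hence $(0,a)\notin\Omega$, and $b(0)=a$.
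\end{IEEEproof}

The next lemma is the core of the paper. It passes from the forward first-passage law to the backward one. Let $f(u)=(2\pi u^3)^{-1/2}e^{-1/(2u)}$ be the density of the time that Brownian motion takes to go from $1$ to $0$.

\begin{lemma}\label{core}
Let $(\Omega_n,M_n,F_n)$ be barrier triples on time intervals that exhaust $\R$. Suppose that $M_n\to M^0$ locally uniformly, and that $F_n(t)-t/2\to0$ uniformly and in variation on bounded intervals. Then the law of
\[
T_n=\inf\{u\ge0:(-u,1+B_u)\notin\Omega_n\}
\]
converges in total variation to $f(u)\,du$.
\end{lemma}

\begin{IEEEproof}
Fix $0<u_0<1$ and $A\ge2$. Constants may depend on $u_0$ and $A$, and $o(1)$ refers to $n\to\infty$. We omit the index $n$.

\emph{Step 1: a sawtooth region.} Restrict the variation measure of $F(t)-t/2$ to $[-100A^2,100A^2]$. Let $E$ be the closed set of $t_0\in[-A,0]$ at which its uncentred maximal function is at most $\eta$. By the Hardy--Littlewood inequality, we may let $\eta\to0$ so slowly that $|[-A,0]\setminus E|=o(1)$.

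For each $t_0\in E$, subtract $F(t_0)$ and apply Lemma \ref{flat} at scale $8A$ around $(t_0,0)$, with a common $\delta=o(1)$. In particular, $|b|\le C\delta$ on $E$. Consider a point of the cone
\[
|t-t_0|^{1/2}<y<4A,\qquad y=z-b(t_0).
\]
By \eqref{exp}, $M>F$ on $(t,z)+Q_{y/2}$, so $M$ is caloric there. Write $m=M_z$ and $\varphi=M_{zz}$. Interior estimates give, at $(t,z)$,
\begin{equation}\label{cone}
|m/y-1|+|\varphi-1|+m|\varphi_z|+m^2|\varphi_{zz}|\le C\delta .
\end{equation}
Define
\[
w(t)=\inf_{t_0\in E}\big(b(t_0)+|t-t_0|^{1/2}\big),\qquad
\Gamma=\{-A<t<0,\ w(t)<z<A\}.
\]
The function $w$ is continuous and tends to zero uniformly on $[-A,0]$. The cones lie in $\Omega$, so $\Gamma\subset\Omega$ and $w=b$ on $E$.

Our regularized distance to the barrier is $r=m/\varphi$. By \eqref{cone}, $r_z=1-m\varphi_z/\varphi^2=1+O(\delta)$. We also have
\begin{equation}\label{rbound}
0<r(t,z)\le C_1\big(z-w(t)+\operatorname{dist}(t,E)^{1/2}\big)\quad\text{on }\Gamma .
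\end{equation}
To see this, take $t_0\in E$ nearest to $t$. Since $m$ increases in $z$, we may replace $z$ by the larger value $b(t_0)+|t-t_0|^{1/2}+z-w(t)$ and apply \eqref{cone} in the cone of $t_0$.

Put $\Theta=|\varphi_z|+m|\varphi_{zz}|$. We have
\[
r_t=\frac{\varphi_z}{2\varphi}-\frac{m\varphi_{zz}}{2\varphi^2},\qquad
r_{zz}=-\frac{\varphi_z}{\varphi}-\frac{m\varphi_{zz}}{\varphi^2}+\frac{2m\varphi_z^2}{\varphi^3},
\]
and therefore
\begin{equation}\label{rder}
|r_z-1|/r+|r_t|+|r_{zz}|\le C\Theta\le C\delta/r\quad\text{on }\Gamma .
\end{equation}

\emph{Step 2: a square function.} Let $Z_u=1+B_u$ and $G=\{\max_{u\le u_0}|B_u|\le1/2\}$. On $G$, let $\varsigma$ be the first time $u\ge u_0$ with $(-u,Z_u)\notin\Gamma$. Off $G$, put $\varsigma=u_0$. Along this path, a smooth function $U$ has drift $-\HH U$. Since $m$, $\varphi$ and $\varphi_z$ are caloric,
\begin{align*}
-\HH\big((\varphi-1)^2\big)&=\varphi_z^2,\\
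-\HH\big((m\varphi_z)^2\big)&=(\varphi\varphi_z+m\varphi_{zz})^2+2m\varphi\varphi_z\varphi_{zz}
\ge\tfrac12m^2\varphi_{zz}^2-7\varphi^2\varphi_z^2 .
\end{align*}
Both $(\varphi-1)^2$ and $(m\varphi_z)^2$ are at most $C\delta^2$ on $\Gamma$. It\^o's formula and localization give
\begin{equation}\label{sq}
\E\int_{u_0}^{\varsigma}\Theta(-u,Z_u)^2\,du\le C\delta^2 .
\end{equation}

\emph{Step 3: a change of measure.} Let $\psi(u,y)$ be the density of Brownian motion started at $1$ and killed at $0$. For $u_0\le u\le A$ and $0<y\le2A$,
\begin{equation}\label{psi}
|\psi_y/\psi|\le C/y,\qquad \psi(u,y)\le2(f(u)+Cy)\,y .
\end{equation}
With $r$ evaluated at $(-u,z)$, and $\psi,\psi_y$ at $(u,r)$, define
\[
\varrho=\psi\,r_z,\qquad
\mu=\frac1{r_z}\Big(r_t+\frac12r_{zz}+(r_z^2-1)\frac{\psi_y}{2\psi}\Big).
\]
The function $V(u,z)=-\int_{r(-u,z)}^\infty\psi(u,y)\,dy$ satisfies
\[
V_z=\varrho,\qquad V_u=\tfrac12\psi_y-\psi r_t=\tfrac12V_{zz}-\mu V_z .
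\]
Hence $\varrho$ is a positive solution of the Fokker--Planck equation
\begin{equation}\label{FP}
\varrho_u=\tfrac12\varrho_{zz}-(\mu\varrho)_z .
\end{equation}
By \eqref{rder} and \eqref{psi}, $|\mu|\le C\Theta$. Let $\varsigma'$ be the minimum of $\varsigma$ and the first time at which $\int_{u_0}^u\mu^2$ exceeds $\delta$. By \eqref{sq}, $\PP(\varsigma'<\varsigma)\le C\delta$. Define
\[
\frac{d\widetilde\PP}{d\PP}=\exp\Big(\int_{u_0}^{\varsigma'}\mu\,dB-\frac12\int_{u_0}^{\varsigma'}\mu^2du\Big).
\]
This density has mean one and second moment at most $e^\delta$, so $\TV(\PP,\widetilde\PP)=o(1)$. Under $\widetilde\PP$, the process $Z$ has drift $\mu$ on $[u_0,\varsigma')$.

On $G$, the sub-probability density of $Z_{u_0}$ is at most $\psi(u_0,z)1_{[1/2,3/2]}(z)$. By \eqref{cone}, this is at most $(1+o(1))\varrho(u_0,z)$. Apply the maximum principle for \eqref{FP} on finite unions of rectangles that exhaust $\Gamma$. It shows that the sub-density of $Z_u$ on $\{u<\varsigma'\}$ under $\widetilde\PP$ is at most $(1+o(1))\varrho(u,z)$. Since $r$ is increasing in $z$, the process $R_u=r(-u,Z_u)$ has sub-density at most $(1+o(1))\psi(u,y)$ on that event. By \eqref{rder}, it has volatility $1+O(\delta)$ and drift $O(\delta/R_u)$.

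\emph{Step 4: the exit law.} Let $\zeta\ge0$ be Lipschitz on $[u_0,A]$, and let $\chi(y)=(1-y/\eps)_+^3$ with $\eps\le1/4$. Then $\chi(R_{u_0})=0$ on $G$, and
\[
\chi''\ge0,\qquad \int_0^\eps y\chi''dy=\int_0^\eps|\chi'|\,dy=1,\qquad\int_0^\eps y\chi\,dy\le\eps^2 .
\]
Apply It\^o's formula to $\zeta(u)\chi(R_u)$. Bound each drift term using Step 3 and \eqref{psi}, and remove the localization by Fatou's lemma. This gives
\begin{equation}\label{flux}
\widetilde\E\Big[1_G\,\zeta(\varsigma')\liminf_{u\uparrow\varsigma'}\chi(R_u)\Big]
\le\int\zeta\,\big(f+C\eps+o(1)\big)du+C\eps^2\int|\zeta'|\,du ,
\end{equation}
where $o(1)$ is uniform in $u$ and does not depend on $\zeta$ or $\eps$.

Let $D$ be the event that $G$ occurs, $\varsigma'=\varsigma<A$, and the path leaves $\Gamma$ through the graph of $w$. For a component $J$ of $[-A,0]\setminus E$, take $\eps=2C_1|J|^{1/2}$. Take a trapezoidal $\zeta$ that equals one on $-J$ and is supported in the interval three times as long. By \eqref{rbound} and \eqref{flux},
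\[
\widetilde\PP(D,\ -\varsigma\in J)\le C|J| .
\]
Summing over $J$ gives $\widetilde\PP(D,\,-\varsigma\notin E)=o(1)$.

On $D\cap\{-\varsigma\in E\}$ we have $\varsigma=T_n$, because $w=b$ on $E$. By \eqref{rbound} we also have $R_u\to0$ as $u\uparrow\varsigma$. Let $\eps\to0$ in \eqref{flux} with $n$ fixed. Then the law of $T_n$ on this event, under $\widetilde\PP$, is at most $(f+o(1))\,du$ on $[u_0,A]$.

Finally, $w\to0$ uniformly, so $\limsup_n\PP(D^c)\le\PP(G^c)+1/A+\int_A^\infty f$. Consequently,
\[
\limsup_n\ \sup_U\Big(\PP(T_n\in U)-\int_Uf\Big)\le\PP(G^c)+\frac1A+\int_A^\infty f .
\]
Letting $u_0\to0$ and $A\to\infty$ completes the proof.
\end{IEEEproof}

\subsection{The barrier of a regular target}

For the rest of this section, $\nu$ is a regular target with density $p$. We fix a barrier $b$ such that $\tau_b$ has law $\nu$, with associated $\Omega,M,F,S$. The continuity of $b$ is known \cite{CCCS,EJ}. We need its behaviour on small scales.

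\begin{lemma}\label{blow}
The barrier $b$ is finite and continuous on $(0,\infty)$, and $\Omega=\{M>F\}$. If $t_j\to t_0>0$ and $\rho_j\downarrow0$, then
\[
\frac{M(t_j+\rho_j^2t,\ b(t_j)+\rho_jz)-F(t_j)}{2p(t_0)\rho_j^2}\longrightarrow M^0(t,z)\quad\text{locally uniformly.}
\]
\end{lemma}

\begin{IEEEproof}
Since $F$ is continuous, so is $M$. Since $F<1$, we have $b<\infty$. The function $m=M_z$ is nonnegative and caloric in $\Omega$, and it does not vanish identically on any time section. By the strong maximum principle, $m>0$ in $\Omega$, so $\Omega=\{M>F\}$.

Let $I$ be a compact interval with $t_0$ in its interior, and let $0<p_-\le p\le p_+$ on a neighbourhood of $I$. For small $h>0$, put $D_h(t,z)=(M(t+h,z)-M(t,z))/h$. If $(t+h,z)\notin\Omega$, then $D_h\le p_+$, and elsewhere $\HH D_h\le0$. If $(t,z)\notin\Omega$, then $D_h\ge p_-$, and elsewhere $\HH D_h\ge0$. Thus $(D_h-p_+)_+$ and $(p_--D_h)_+$ are subcaloric.

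By \eqref{rep}, $M(\cdot,z)$ has variation at most $3$, so $\int|D_h|\,dt\le3$ for every $z$. The local maximum estimate for subcaloric functions gives $|D_h|\le C$ on $I\times\R$. Hence $M$ is Lipschitz in $t$. It follows that $M_{zz}\le C$ as a distribution and $|M_{zz}|\le C$ in $\Omega$. So $m(t,\cdot)$ cannot jump at $b(t)$, and it is uniformly Lipschitz on $\R$. As $M$ is continuous, $m$ is jointly continuous.

Fix $t_1<t_0$ in $I$, and take $(t,z)\in\Omega$ with $t\in I$ and $t>t_1$. The subcaloric functions $(p_--D_h)_+$ and $(D_h(\cdot-h,\cdot)-p_+)_+$ are bounded and vanish outside $\Omega$. Run Brownian motion backward from $(t,z)$, apply optional stopping, and let $h\to0$. This gives
\begin{equation}\label{Mt}
p_--CS(t,z;t_1)\le M_t(t,z)=\tfrac12M_{zz}(t,z)\le p_++CS(t,z;t_1).
\end{equation}
Suppose that $b(t_0)=-\infty$. Since $p>0$, we may choose $t_1$ with $b(t_1)$ finite. Then $S(t_0,z;t_1)\to0$ as $z\to-\infty$, and \eqref{Mt} contradicts the boundedness of $M(t_0,\cdot)$. So $b$ is finite.

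Along the killed backward path, $m$ is a nonnegative supermartingale. Therefore, for every $\eps>0$,
\[
S(t,z;t_1)\le m(t,z)/\eps+\PP\big(0<m(t_1,z+B_{t-t_1})<\eps\big).
\]
It follows that $S(t,z;t_1)\to0$ as $(t,z)\to(t_0,b(t_0))$ within $\Omega$. By shrinking $I$ in \eqref{Mt}, we get $M_t\to p(t_0)$ and $M_{zz}\to2p(t_0)$ in this limit. Outside $\Omega$ we have $M_t=p$ almost everywhere.

Suppose that $b(s_j)<b(t_0)-\eps$ along a sequence $s_j\to t_0$. Then the lower bound on $M_{zz}$ keeps $m(s_j,b(t_0))$ away from zero, contradicting the continuity of $m$. Hence $b$ is continuous. Integrating $M_{zz}$ from the barrier, and then integrating $M_t$, gives the stated limit.
\end{IEEEproof}

\begin{proposition}\label{reverse}
Let $b_n$ be barriers such that the law $\nu_n$ of $\tau_{b_n}>0$ satisfies $\TV(\nu_n,\nu)\to0$. Then the following hold.

(i) $\tau_{b_n}\to\tau_b$ in probability in $[0,\infty]$, and $b_n\to b$ in measure on compact subintervals of $(0,\infty)$.

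(ii) If $z>b(s)$ and $0<t_1<s$, then $S(s,z;\cdot)$ is absolutely continuous on $[t_1,s]$. Moreover, $S_n(s,z;\cdot)-S(s,z;\cdot)\to0$ uniformly and in variation on $[t_1,s]$.
\end{proposition}

\begin{IEEEproof}
By \eqref{contr} and Lemma \ref{blow}, every compact subset of $\Omega$ lies in $\Omega_n$ for large $n$.

(i) For $0<t_1<t$, this gives $\limsup_n\PP(\tau_{b_n}\le t<\tau_b)\le F(t_1)$. Let $t_1\to0$. Together with $F_n(t)\to F(t)$, this proves convergence in probability.

On a compact interval $I$ we have $b_n<b+\eps$ for large $n$. Let $U_n=\{t\in I:b_n(t)<b(t)-\eps\}$. Since $B_{\tau_b}=b(\tau_b)$ when $\tau_b<\infty$,
\[
\nu_n(U_n)\le\PP\big(\tau_{b_n}\in I,\ B_{\tau_{b_n}}<b(\tau_{b_n})-\eps\big)\to0 .
\]
Hence $\nu(U_n)\to0$, and so $|U_n|\to0$.

(ii) Start a backward Brownian path at $(t,b(t)+\rho)$. Let $\lambda_n(t,\rho)$ be the law of the time that it spends in $\Omega_n$ before leaving, divided by $\rho^2$. We claim that
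\begin{equation}\label{unif}
\lim_{\rho\to0}\ \limsup_{n\to\infty}\ \sup_{t\in[t_1,s]}\TV\big(\lambda_n(t,\rho),f\,du\big)=0 .
\end{equation}
Otherwise there are $\rho_j\to0$, $t_j\to t_0$ and $n_j$, with $\TV(\nu_{n_j},\nu)\le\rho_j^3$, along which the distance stays bounded below. Rescale the triples of $b_{n_j}$ as in Lemma \ref{blow}. By that lemma, \eqref{contr} and the continuity of $p$, they satisfy the hypotheses of Lemma \ref{core}. This is a contradiction. Note that \eqref{unif} also applies to the constant sequence $b_n=b$.

Now start the backward path at $(s,z)$, and fix $\rho<z-b(s)$. Stop it when it first reaches the curve $b+\rho$, or at date $t_1$. For large $n$ it has so far remained in both $\Omega_n$ and $\Omega$. Apply the strong Markov property and \eqref{unif}. The two laws of the exit date, restricted to $[t_1,s]$, are then close in total variation to one and the same absolutely continuous measure. The error tends to zero as $n\to\infty$ and then $\rho\to0$. Since $1-S(s,z;t)$ is the probability that the exit date lies in $[t,s]$, part (ii) follows.
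\end{IEEEproof}

\subsection{Stability of the fee and of its derivative}

Let $\pi_p$ be the right side of \eqref{fee} for the barrier of the target.

\begin{theorem}\label{stab}
Let $\nu$ be a regular target. Then $\pi_p$ is positive, finite and locally absolutely continuous on $(0,\infty)$. Suppose that fee schedules $K_n$, with normalized fees $\pi_n$, induce laws $\nu_n$ with $\TV(\nu_n,\nu)\to0$. Then
\[
\pi_n\to\pi_p\quad\text{and}\quad\pi_n'\to\pi_p'
\]
in measure on every compact subinterval of $(0,\infty)$. Here $\pi_n'$ is the almost everywhere derivative.
\end{theorem}

\begin{IEEEproof}
Fix a compact interval $I$, and choose $R$ with $b>-R$ on $I$. Put
\[
\omega(s,z)=\PP\Big(z+\max_{u\le s}B_u>-R\Big).
\]
Then $S(s,z;t)\le\omega(s,z)$ for $t\in I$. By the reflection principle, $\int e^{-\sigma z}\omega(s,z)\,dz\le2\sigma^{-1}e^{\sigma R+\sigma^2s/2}$. Since $\kappa>0$, we get $\iint c\,\omega\,dz\,ds<\infty$, so $\pi_p$ is finite. It is positive because $b$ is locally bounded.

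By Proposition \ref{reverse}(ii), $S(s,z;\cdot)$ is absolutely continuous on $I$ apart from a jump at $s$. These jumps are integrated against $ds$, so $\pi_p$ is absolutely continuous on $I$.

For large $n$, Lemma \ref{cutoff} shows that $\nu_n$ is the law of $\tau_{b_n}>0$, where $b_n$ is the barrier of $\pi_n$. It suffices to argue along a subsequence with $b_n\to b$ almost everywhere. Define
\[
\hat\pi_n(t)=\sigma\iint c(s,z)\min\{S_n(s,z;t),\omega(s,z)\}\,dz\,ds .
\]
If $b_n(t)\ge-R$, then $S_n(s,z;t)\le\omega(s,z)$, and \eqref{fee} gives $\hat\pi_n(t)=\pi_n(t)$. This holds outside a subset of $I$ whose measure tends to zero.

Let $\|\cdot\|$ be the supremum norm plus the variation on $I$. As functions of $t$, both $S$ and $\min\{S_n,\omega\}$ are nondecreasing up to $s$ and vanish afterwards. So each has norm at most $3\omega$. For almost every $(s,z)$, one of two cases occurs. If $z<b(s)$, both functions are zero for large $n$. If $z>b(s)$, Proposition \ref{reverse}(ii) gives $\|S_n-S\|\to0$, and hence also
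\[
\|(S_n-\omega)_+\|\le3\sup_I(S_n-\omega)_+\to0 .
\]
Dominated convergence now gives $\|\hat\pi_n-\pi_p\|\to0$. In particular, $\int_I|\hat\pi_n'-\pi_p'|\,dt\to0$. The derivatives of $\pi_n$ and $\hat\pi_n$ agree almost everywhere on the set where the two functions agree. The theorem follows.
\end{IEEEproof}

\section{Inverse mean-field optimal stopping with step fees}

\subsection{Targets that can be reached}

We begin with two positive facts, which show what the lower bounds depend on. The first uses the discrete-time construction of \cite{KS15}.

\begin{proposition}\label{pos}
(i) The set $\mathcal L$ is weakly dense among the laws on $[0,\infty]$.

(ii) Every inverse Gaussian law is induced exactly by a fee $K(t)=K_0e^{\gamma t}$ with $\gamma<\beta$.
\end{proposition}

\begin{IEEEproof}
(i) It suffices to approximate a law with positive masses at dates $0<t_1<\dots<t_N$. Choose successively price thresholds at these dates that produce the law, with threshold zero at $t_N$. First allow sales only at these dates. Set the effective fee at $t_N$ to zero. Working backward, choose each earlier fee so that the agent is indifferent at the threshold. The price minus the continuation value is positive and strictly increasing in the price. So these fees are positive, and the threshold rule is optimal, with ties having probability zero.

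Now allow sales at all other times for a large fee $\Lambda$. An optimal agent sells by $t_N$. The optimal payoff is nonnegative, so the probability of selling outside the chosen dates is $O(1/\Lambda)$. Postponing such sales to the next chosen date loses at most $o(1)$ as $\Lambda\to\infty$. The resulting rules are asymptotically optimal in the finite problem. Since there are no ties, they agree with the threshold rule with probability tending to one.

(ii) Under the effective fee $ke^{\gamma t}$, the process $e^{-\gamma t}x(t)$ faces the constant-fee problem with parameters $(\alpha-\gamma,\beta-\gamma)$. This gives \eqref{qy} with $a'+\gamma/\sigma$ in place of $a'$, and with any $y>0$. Every negative value of $a'+\gamma/\sigma$ is obtained with $\gamma<\alpha-\sigma^2/2<\beta$.

In both parts, Remark \ref{scale} converts effective fees into fees.
\end{IEEEproof}

\subsection{Minimization of total variation and KL divergence}

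\begin{theorem}\label{rigid}
Let $\nu$ be a regular target with density $p$. If $p=q_y$ for some $y>0$, then a constant fee induces $\nu$. Otherwise there is $\delta(p)>0$ such that
\[
\TV(\nu,\nu')\ge\delta(p)\quad\text{and}\quad\mathcal D(\nu\|\nu')\ge2\delta(p)^2\qquad\text{for all }\nu'\in\mathcal L .
\]
\end{theorem}

\begin{IEEEproof}
The first assertion follows from \eqref{qy} and Remark \ref{scale}. By Pinsker's inequality, it remains to show that $p=q_y$ for some $y$ whenever step fees induce laws $\nu_n$ with $\TV(\nu_n,\nu)\to0$.

Their normalized fees satisfy $\pi_n'=-\beta\pi_n$ almost everywhere. By Theorem \ref{stab}, $\pi_p'=-\beta\pi_p$ almost everywhere. Since $\pi_p$ is positive and locally absolutely continuous, $\pi_p(t)=ke^{-\beta t}$ with $k>0$.

Pass to a subsequence along which $\pi_n\to\pi_p$ on a set $\mathcal T$ of full measure. Let $\tau'$ be a stopping time with finitely many values, all in $\mathcal T\cup\{\infty\}$. The equilibria $\tau_n=\tau_{b_n}$ are optimal, so
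\[
\E\Big[\int_0^{\tau_n}c\,ds+\pi_n(\tau_n)\Big]\le\E\Big[\int_0^{\tau'}c\,ds+\pi_n(\tau')\Big].
\]
The right side converges to the cost of $\tau'$ under $\pi_p$. On the left, $\tau_n\to\tau_b$ in probability, and
\[
\E\,\pi_n(\tau_n)\ge\int\min(\pi_n,k)\,d\nu-k\,\TV(\nu_n,\nu)\longrightarrow\int\pi_p\,d\nu .
\]
By Fatou's lemma, $\tau_b$ costs no more than $\tau'$ under $\pi_p$. Such times $\tau'$ approximate every stopping time, and $\pi_p$ is continuous on $[0,\infty]$. So $\tau_b$ is optimal for the constant effective fee $k$. As $\tau_b>0$, Lemma \ref{cutoff} identifies it with the first passage to $x^*(k)>x$. Hence $p=q_y$.
\end{IEEEproof}

\begin{remark}
By Proposition \ref{pos}(ii), one exponential fee matches any prescribed mean and variance with an inverse Gaussian law. If its exponent $\gamma$ is not zero, then no sequence of step fees approaches that law in total variation. This includes step fees that converge locally uniformly to the exponential fee.
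\end{remark}

\subsection{Targets with small $L^2$-deviation from a date}

Theorem \ref{rigid} does not give the size of $\delta(p)$. We now obtain explicit bounds for targets concentrated near a date $t_0>0$. In this subsection, constants depend only on $(\alpha,\beta,\sigma,x,t_0)$.

\begin{lemma}\label{window}
Let $I=[s,s+H]\subset[t_0/2,2t_0]$ with $H$ sufficiently small, and put $\eps=6\sqrt{H\log(1/H)}$. Let $C_0\eps\le d\le1$, where $C_0$ is a sufficiently large constant. For every $\nu'\in\mathcal L$ there is a Borel set $A\subset I$ such that
\[
|A|\le C\eps H/d,\qquad\nu'(I\setminus A)\le Cd .
\]
\end{lemma}

\begin{IEEEproof}
By Lemma \ref{cutoff}, we may assume that $\nu'$ is the law of $\tau=\tau_b$, where $b$ is the barrier of the fee. Use the coordinate $\xi=z+\sigma t/2$ for the state and for $v,b,c$. Then $c(t,\xi)=\kappa xe^{-\kappa t-\sigma\xi}$. The oscillation of $\xi_t=B_t+\sigma t/2$ on $I$ is less than $\eps$, except with probability at most $H^3$.

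Recall that $v$ is concave in $g$. Dynamic programming and Jensen's inequality show that
\[
N_\xi(t)=v(t,\xi)+\int_s^tc(u,\xi)\,du
\]
is nondecreasing in $t$. Consequently,
\begin{equation}\label{wait}
\pi(t)\le\pi(t')+\int_t^{t'}c(u,\xi)\,du\qquad\text{if }t\le t'\text{ and }\xi\le b(t).
\end{equation}
Between revision dates, $\pi'=-\beta\pi$. So \eqref{wait} gives $\beta\pi(t)\le c(t,\xi)$ whenever $\xi\le b(t)$ and $t$ is not a revision date. Also, $N_\xi'=c(t,\xi)-\beta\pi(t)$ almost everywhere on $\{t:b(t)\ge\xi\}$.

Let $\ell$ be the supremum of $b$ over the times in $I$ that are not revision dates. For $j\in\mathbb Z$, let $s_j$ be the first time in $I$ with $b\ge j\eps$, or $\infty$ if there is none. Put
\[
A_j=\{t\in I:\ s_j\le t<s_{j+1},\ b(t)\ge(j-1)\eps\},\qquad c_j=c(s,j\eps).
\]
Call $j$ \emph{admissible} if $|j|\le\eps^{-2}$ and $j\eps+d<\ell$. Fix such a $j$. Then $s_{j+3}<\infty$, and $c=c_j(1+O(\eps))$ on $I\times[(j-1)\eps,(j+3)\eps]$.

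There is a time $t'\in I$, not a revision date, with $b(t')\ge j\eps+d$. It satisfies $t'\ge s_{j+1}$ and $\beta\pi(t')\le c_je^{-\sigma d}$. By \eqref{wait}, for $t\in A_j$,
\begin{equation}\label{lower}
c(t,(j-1)\eps)-\beta\pi(t)\ge c_j(1-e^{-\sigma d}-C\eps)\ge c_jd/C .
\end{equation}

Next consider an agent who starts at $(s_j,(j+2)\eps)$ and stops at the first entrance time $\tau'$. Except with probability $H^3$, the path stays between $(j+1)\eps$ and $(j+3)\eps$ during $I$, and then $s_{j+1}\le\tau'\le s_{j+3}$. On this event, apply \eqref{wait} from $(s_{j+1},(j+1)\eps)$ to time $\tau'$. It shows that the agent's cost is at least
\[
\pi(s_{j+1})+c_j(s_{j+1}-s_j)-C\eps c_j(s_{j+3}-s_j).
\]
This quantity is at most $Cc_j$, because $\pi(s_{j+1})=v(s_{j+1},(j+1)\eps)$ and $v\le g$. On the exceptional event the cost is nonnegative. The expected cost is at most $\pi(s_j)$. Therefore
\begin{align*}
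N_{(j-1)\eps}(s_{j+1})-N_{(j-1)\eps}(s_j)
&=\pi(s_{j+1})-\pi(s_j)+\int_{s_j}^{s_{j+1}}c(u,(j-1)\eps)\,du\\
&\le Cc_j\big(\eps(s_{j+3}-s_j)+H^3\big).
\end{align*}
By monotonicity and \eqref{lower}, the left side is at least $|A_j|c_jd/C$.

Let $A$ consist of the sets $A_j$ for admissible $j$, all finite $s_j$, and the revision dates in $I$. Summing over $j$ gives
\[
|A|\le C(\eps H+H^3\eps^{-2})/d\le C\eps H/d .
\]

Finally, suppose that $\tau\in I\setminus A$ and that the oscillation of $\xi$ on $I$ is less than $\eps$. We have $b(t)<\xi_t$ for $s\le t<\tau$, and $\xi_\tau\le b(\tau)\le\ell$. Hence there is a largest $j$ with $s_j<\tau$. It satisfies $\tau<s_{j+1}$ and $|j\eps-\xi_s|\le2\eps$. Moreover,
\[
b(\tau)\ge\xi_\tau>\xi_{s_j}-\eps>(j-1)\eps .
\]
So $\tau\in A_j$, and $j$ is not admissible. This forces $|\xi_s|\ge\eps^{-1}-2\eps$ or $\xi_s\in[\ell-d-2\eps,\ell+\eps]$. The variable $\xi_s$ is Gaussian with variance at least $t_0/2$, so these events have probability at most $Cd$.
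\end{IEEEproof}

\begin{theorem}\label{half}
Fix $t_0>0$. Let $h>0$ be sufficiently small, and put $L=\log(1/h)$.

(i) Suppose that $\nu$ has a density $p\le1/h$ and that $\int(t-t_0)^2d\nu\le h^2$. Then, for every $\nu'\in\mathcal L$,
\[
\mathcal D(\nu\|\nu')\ge\tfrac12L-3\log L-C,\qquad\TV(\nu,\nu')\ge1-C/L .
\]

(ii) Let $\nu$ be uniform on $[t_0,t_0+h]$, so that (i) applies. The infimum of $\mathcal D(\nu\|\nu')$ over constant fees is $L+O(1)$. A step fee with one revision achieves $\mathcal D(\nu\|\nu')\le\frac12L+C$.
\end{theorem}

\begin{IEEEproof}
(i) Apply Lemma \ref{window} with $I=[t_0-hL,t_0+hL]$ and $d=\eps L^2$. Here $\eps\le9h^{1/2}L$. For $U=I\setminus A$, Chebyshev's inequality and the bound on $p$ give
\[
\nu(U)\ge1-L^{-2}-|A|/h\ge1-C/L,\qquad\nu'(U)\le Ch^{1/2}L^3 .
\]
This proves the bound on $\TV$. The data processing inequality for the partition $\{U,U^c\}$ gives $\mathcal D(\nu\|\nu')\ge\nu(U)\log(1/\nu'(U))-\log2$, and the bound on $\mathcal D$ follows.

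(ii) On $[t_0,t_0+1]$, the densities $q_y$ are bounded above uniformly in $y$, and $q_1$ is bounded below. This proves the assertion for constant fees.

Next fix $k'>k''>0$ with $x^*(k')>x$. Charge the effective fee $k'$ before $t_0$ and $k''$ from $t_0$ on. Before $t_0$, selling pays the same as under the constant fee $k'$, and waiting is worth at least as much. So nobody sells before $t_0$ without reaching $x^*(k')$. At $t_0$, the log-price of the remaining agents thus has a density bounded below on $[\log x^*(k'')-\sigma,\log x^*(k'')]$. From then on, they sell at $x^*(k'')$. For $0<u\le1$, the selling time therefore has density at $t_0+u$ at least
\[
C^{-1}\int_0^1q_y(u)\,dy\ge C^{-1}u^{-1/2}.
\]
Hence $\mathcal D(\nu\|\nu')\le L-\log(C^{-1}h^{-1/2})\le\frac12L+C$.
\end{IEEEproof}

\begin{remark}
For small $h$, the inverse Gaussian law with mean $t_0$ and variance $h^2$ satisfies the hypotheses of (i). An exponential fee induces it exactly, while its total variation distance from all of $\mathcal L$ tends to one. The obstruction thus comes from the step structure of the fee.
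\end{remark}

\section{Conclusion}

We have studied how far fee revisions can improve the constant-fee design of Huang and Xie in the limiting game. Step fees approximate every target weakly. In total variation and KL divergence, they approach no regular target beyond those that a constant fee already produces. For a short uniform window, the least divergence is asymptotically half that of a constant fee, and one revision attains this rate.

Several questions remain open. The constant $\delta(p)$ is obtained by contradiction, and we have not computed it for a general regular target. Our proofs use exact optimality and do not cover approximate equilibria or the $N$-agent game. Finally, Theorem \ref{stab} shows that the derivative of the fee must be matched. It would be interesting to find the best rate at which piecewise linear fees can fit a smooth target.

\begin{thebibliography}{99}
\bibitem{An} S. V. Anulova, ``On Markov stopping times with a given distribution for a Wiener process,'' \emph{Theory Probab. Appl.}, vol. 25, 1980.
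\bibitem{BEES} M. Beiglb\"ock, M. Eder, C. Elgert and U. Schmock, ``Geometry of distribution-constrained optimal stopping problems,'' \emph{Probab. Theory Related Fields}, vol. 172, 2018.
\bibitem{BHMN1} S. Bortz, S. Hofmann, J. M. Martell and K. Nystr\"om, ``Solvability of the $L^p$ Dirichlet problem for the heat equation is equivalent to parabolic uniform rectifiability in the case of a parabolic Lipschitz graph,'' arXiv:2306.17291.
\bibitem{BHMN2} S. Bortz, S. Hofmann, J. M. Martell and K. Nystr\"om, ``Solvability of the $L^p$ Dirichlet problem for the heat equation implies parabolic uniform rectifiability,'' arXiv:2510.22047.
\bibitem{BDT} G. Bouveret, R. Dumitrescu and P. Tankov, ``Mean-field games of optimal stopping: a relaxed solution approach,'' \emph{SIAM J. Control Optim.}, vol. 58, 2020.
\bibitem{Caf} L. A. Caffarelli, ``The obstacle problem revisited,'' \emph{J. Fourier Anal. Appl.}, vol. 4, 1998.
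\bibitem{CCCS} X. Chen, L. Cheng, J. Chadam and D. Saunders, ``Existence and uniqueness of solutions to the inverse boundary crossing problem for diffusions,'' \emph{Ann. Appl. Probab.}, vol. 21, 2011.
\bibitem{EJ} E. Ekstr\"om and S. Janson, ``The inverse first-passage problem and optimal stopping,'' \emph{Ann. Appl. Probab.}, vol. 26, 2016. Theorem numbers follow arXiv:1508.07827.
\bibitem{Eng} M. Engelstein, ``A free boundary problem for the parabolic Poisson kernel,'' \emph{Adv. Math.}, vol. 314, 2017.
\bibitem{HX} J. Huang and T. Xie, ``A class of mean-field games with optimal stopping and its inverse problem,'' arXiv:2206.03095.
\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, ``Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle,'' \emph{Commun. Inf. Syst.}, vol. 6, 2006.
\bibitem{KW} R. Kaufman and J.-M. Wu, ``Singularity of parabolic measures,'' \emph{Compositio Math.}, vol. 40, 1980.
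\bibitem{KS15} T. Kruse and P. Strack, ``Optimal stopping with private information,'' \emph{J. Econom. Theory}, vol. 159, 2015.
\bibitem{KS19} T. Kruse and P. Strack, ``An inverse optimal stopping problem for diffusion processes,'' \emph{Math. Oper. Res.}, vol. 44, 2019.
\bibitem{LL} J.-M. Lasry and P.-L. Lions, ``Mean field games,'' \emph{Jpn. J. Math.}, vol. 2, 2007.
\bibitem{LM} J. L. Lewis and M. A. M. Murray, ``The method of layer potentials for the heat equation in time-varying domains,'' \emph{Mem. Amer. Math. Soc.}, vol. 114, 1995.
\bibitem{Nutz} M. Nutz, ``A mean field game of optimal stopping,'' \emph{SIAM J. Control Optim.}, vol. 56, 2018.
\bibitem{PS} G. Peskir and A. Shiryaev, \emph{Optimal Stopping and Free-Boundary Problems}. Birkh\"auser, 2006.
\bibitem{Tam} H. F. Tam, ``Behavioural response to time notches in transaction tax: evidence from stamp duty in Hong Kong and Singapore,'' Oxford University Centre for Business Taxation, WP 18/01, 2018.
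\bibitem{Sub} ``Optimal subsidy schemes for renewable energy: Stackelberg mean-field game of timing with heterogeneous producers,'' arXiv:2612.29709.
\end{thebibliography}
\end{document}
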